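# Bootstrap Choice of Tuning Parameters Without a Unique Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Léger and Romano (1990) showed that the estimator $T_{n,\beta}$ with the smallest bootstrap risk is asymptotically as good as the best member of its family, provided that the family converges weakly as a process in $\beta$ and the best $\beta$ is unique. Without uniqueness this can fail. We propose a bootstrap rule that reads the data in order and abandons a value of $\beta$ only when its running estimate meets that of a shortlisted value. The output is still a member of the family, computed from the whole sample. Under the other assumptions of Léger and Romano, it attains the best limiting risk whether or not the optimum is unique. For asymptotically linear estimators with bounded influence functions and accurately estimated risks, process convergence is not needed either, and we obtain finite sample bounds. For $K$ bounded sample means with a common expectation and variances bounded below, the excess risk and the two-sided distributional and coverage errors are $O\{(L/n)^{1/2}\log(n/L)\}$, where $L=\log(Kn)$ is at most a small multiple of $n$. Up to logarithmic factors, this is minimax for the excess mean squared error of a selection rule when $K$ is polynomial in $n$, and for the two-sided distributional error when $K\ge n^2$.

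*Key words and phrases:* Berry–Esseen bound, bootstrap, estimator selection, martingale, oracle inequality, ties.

## 1. Introduction

One use of the bootstrap is to compare estimators and keep the one that appears most accurate. The comparison and the final estimate are then based on the same data. This is harmless when one candidate is clearly best. The present paper treats the situation in which many candidates may be tied, or nearly tied, for first place.

Let $x_n=(X_1,\dots,X_n)$ be a sample from $P$, and let $\{T_{n,\beta}:\beta\in I\}$ be estimators of a real parameter $\theta=\theta(P)$. For an increasing loss $l$ and norming constants $\tau_n$, put

$$Z_n(\beta)=\tau_n(T_{n,\beta}-\theta),\qquad R_n(\beta,P)=E_P\,l(|Z_n(\beta)|).\tag{1.1}$$

Léger and Romano (1990) take $\hat\beta_n$ to minimize $R_n(\beta,\hat Q_n)$, where $\hat Q_n$ estimates $P$. Their Theorem 2.1 has two main hypotheses. The first is that the process $Z_n(\cdot)$ and its bootstrap version converge weakly to the same limit. The second is that the limiting risk $R(\beta,P)$ has a well separated minimizer $\beta_P$ in the metric space $(I,d_I)$:

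$$\inf\{R(\beta,P):d_I(\beta,\beta_P)>\delta\}>R(\beta_P,P)\quad\text{for all }\delta>0.\tag{1.2}$$

They conclude that $\hat\beta_n\to\beta_P$ and that $T_{n,\hat\beta_n}$ is asymptotically equivalent to $T_{n,\beta_P}$. No rate is given, and their confidence limits require a double bootstrap. They leave for later work the case in which the number of candidates grows with $n$. Two examples show what is involved in going further.

*Example 1. Many unbiased means.* Let $X_i\in[0,1]^K$ have coordinates with a common mean $\theta$, and let $T_{n,\beta}$ be the average of coordinate $\beta$. Choosing among bounded control variates or importance sampling weights has this form.

Suppose that the coordinates happen to be independent Bernoulli(1/4) variables, so that all candidates are optimal. For squared error the bootstrap risk is $T_{n,\beta}(1-T_{n,\beta})$. With probability at least $1-Ke^{-n/8}$ all the averages are below $1/2$, and then $\hat\beta_n$ picks the smallest one. For fixed $K$, the limit of $Z_n(\hat\beta_n)$ is therefore the minimum of $K$ independent normal variables. If $K\to\infty$ and $\log K=o(n)$, then $Z_n(\hat\beta_n)\to-\infty$ in probability. To dispense with (1.2), one must change the rule.

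*Example 2. Trimmed means.* Let $P$ be symmetric about $\theta$, and let $T_{n,\beta}$ be the $\beta$-trimmed mean. The family is infinite and nonlinear, and the shape of its variance curve is unknown. One would like an error bound for the tuned estimator that does not depend on whether this curve is flat or has several minima.

Our rule rests on a simple observation. If two running averages agree after $t$ observations, then passing from one to the other at that moment leaves the accumulated error unchanged. A rule that switches only at such moments produces a martingale, however strongly its decisions depend on the past. The price is the wait for a meeting. For two candidates whose variances differ by $\Delta$, the worse one is recognized at a time of order $\Delta^{-2}$. The chance of no meeting between then and time $n$ is of order $1/(\Delta\sqrt n)$. The expected loss is thus of order $n^{-1/2}$, whatever $\Delta$ may be.

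Section 2 defines the rule and proves two theorems. Theorem 2.1 recovers the conclusions of Léger and Romano under their hypotheses, and gives the optimal limiting risk without (1.2). Theorem 2.2 is the main result. For asymptotically linear estimators with bounded influence functions, it replaces both of their main hypotheses by a condition on the accuracy of the estimated risks. It gives finite sample bounds for the risk, the distribution, and the coverage of a single-level bootstrap interval. Section 3 verifies the assumptions in both examples and proves lower bounds in the first.

Several lines of earlier work are related. Hall (1981) and Jurečková, Koenker and Welsh (1994) obtain refined expansions for adaptively trimmed means. Arcones (2005) treats $M$-estimators tuned by an estimated variance. Dæhlen, Hjort and Hobæk Haff (2026) give limit theory for smoothly tuned $Z$-estimators; their main theorem assumes a unique population solution. Rothenhäusler (2020) adjusts confidence intervals for selection among a fixed number of estimators, and Zrnic and Jordan (2023) adjust them after a randomized selection. Our aim is instead to select so that no adjustment is needed.

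Data splitting (Cox (1975)) achieves that aim by setting $m$ observations aside. Balancing the loss $m/n$ against the selection error $m^{-1/2}$ gives a bound of order $n^{-1/3}$. Closer to our method are the martingale estimators of Neufeld *et al.* (2014) and Luedtke and van der Laan (2016), in which each new observation is processed by a candidate chosen from the past. We borrow that idea. Those estimators mix different candidates, and so do not provide a choice of $\beta$. To our knowledge, the use of meeting times to turn such a martingale into a full sample member of the family is new.

## 2. General formulation and analysis

Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. The estimators $T_{t,\beta}$ and $\hat Q_t$ are computed from the first $t$ observations. Each $T_{t,\beta}$ is taken to be symmetric in its arguments (but see Technical Remark 3). All suprema and choices below are assumed measurable.

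Write $J_t(\beta,Q)$ for the law of $Z_t(\beta)$ under $Q$, with distribution function $J_t(x,\beta,Q)$ and quantiles $J_t^{-1}(\alpha,\beta,Q)$. In Section 3, $\hat Q_t$ is the empirical distribution and the resampled estimator is centered at $T_{t,\beta}$.

Fix integers $1\le m\le N\le n/2$, a tolerance $a>0$, and any $\beta^0\in I$. Put $t_j=2^jm$, and let $r$ be the number of $j\ge0$ with $t_j\le N$. *Stage $j$* consists of the times $t\le N$ with $t_j\le t<t_{j+1}$. At time $t_j$ we form a nonempty *shortlist* $A_j\subset I$ from the data seen so far. The basic choice, for some $c_n>0$, is

$$A_j=\Big\{\beta:R_{t_j}(\beta,\hat Q_{t_j})\le\inf_{\gamma\in I}R_{t_j}(\gamma,\hat Q_{t_j})+c_nt_j^{-1/2}\Big\}.\tag{2.1}$$

The rule maintains an $\mathcal F_t$-measurable current value $\gamma_t$.

*Start.* Choose $\gamma_m\in A_0$ with

$$|T_{m,\gamma_m}-T_{m,\beta^0}|\le\inf_{\beta\in A_0}|T_{m,\beta}-T_{m,\beta^0}|+a/m.\tag{2.2}$$

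*Switch.* Let $t>m$ belong to stage $j$. If $\gamma_{t-1}\notin A_j$ and some $\beta\in A_j$ satisfies

$$|T_{t,\beta}-T_{t,\gamma_{t-1}}|\le a/t,\tag{2.3}$$

let $\gamma_t$ be such a $\beta$. Otherwise let $\gamma_t=\gamma_{t-1}$.

*Output.* Put $\tilde\beta_n=\gamma_N$, $\tilde T_n=T_{n,\tilde\beta_n}$ and $\tilde Z_n=Z_n(\tilde\beta_n)$. Set $\gamma_t=\gamma_N$ for $t>N$.

There is no switch in stage 0 and at most one in each later stage. Confidence limits come from one ordinary bootstrap, with $\tilde\beta_n$ held fixed:

$$\bar\theta_n(\alpha)=\tilde T_n-\tau_n^{-1}J_n^{-1}(\alpha,\tilde\beta_n,\hat Q_n).$$

We first work under the hypotheses of Léger and Romano with (1.2) deleted.

**ASSUMPTION L.** There is a set $\mathbf C_P$ of sequences of distributions, containing $\{P,P,\dots\}$, along each of which $Z_n(\cdot)$ converges weakly in $L_\infty(I)$ to the same process $Z(\cdot)$. The paths of $Z$ are continuous and lie in a separable set. Almost surely $\{\hat Q_n\}\in\mathbf C_P$. The loss $l$ is increasing, bounded and continuous.

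Let $J(\beta,P)$ be the law of $Z(\beta)$, let $R(\beta,P)=E\,l(|Z(\beta)|)$, and let $R_*=\inf_\beta R(\beta,P)$. For laws on the line, let $\rho(\mu,\mu')$ be the supremum of $|\int f\,d(\mu-\mu')|$ over 1-Lipschitz $f$ with values in $[0,1]$.

**THEOREM 2.1.** *Suppose Assumption L holds. Use the shortlists (2.1), with $m\to\infty$ and $c_n/\sqrt m\to0$.*

(i) *Almost surely $R(\tilde\beta_n,P)\to R_*$. If (1.2) holds, then $\tilde\beta_n\to\beta_P$ almost surely, $\tau_n(\tilde T_n-T_{n,\beta_P})\to0$ in probability, and $\tilde Z_n$ has limit law $J(\beta_P,P)$.*

(ii) *If $N/n\to0$, then, with or without (1.2),*

$$\rho\{\mathcal L(\tilde Z_n\mid\mathcal F_N),J(\tilde\beta_n,P)\}\to0\ \text{ in probability},\qquad E\,l(|\tilde Z_n|)\to R_*.$$

(iii) *If $N/n\to0$ and*

$$\lim_{h\downarrow0}\ \sup\{J(x+h,\beta,P)-J(x,\beta,P):x\in\mathbb R,\ R(\beta,P)\le R_*+h\}=0,\tag{2.4}$$

*then $P\{\theta\le\bar\theta_n(\alpha)\}\to1-\alpha$ for $0<\alpha<1$.*

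**PROOF.** (i) The almost sure representation theorem (Pollard (1984), Section IV.3) gives, for every $\{P_n\}\in\mathbf C_P$,

$$\sup_\beta\rho\{J_n(\beta,P_n),J(\beta,P)\}\to0.\tag{2.5}$$

The function $l(|\cdot|)$ is bounded and uniformly continuous, so it is a uniform limit of bounded Lipschitz functions. Hence $e_t=\sup_\beta|R_t(\beta,\hat Q_t)-R(\beta,P)|\to0$ almost surely. Since $\tilde\beta_n$ belongs to some shortlist,

$$R(\tilde\beta_n,P)\le R_*+c_nm^{-1/2}+2\sup_{t\ge m}e_t\to R_*.$$

Under (1.2) this forces $\tilde\beta_n\to\beta_P$. The functional $z\mapsto\sup\{|z(\beta)-z(\beta_P)|:d_I(\beta,\beta_P)\le\delta\}$ is continuous, and on the paths of $Z$ it tends to zero with $\delta$. Thus $Z_n(\tilde\beta_n)-Z_n(\beta_P)\to0$ in probability.

(ii) For a symmetric square integrable statistic $g(x_n)$, Theorem 5.1 of Hoeffding (1948) gives

$$\operatorname{Var}E(g\mid\mathcal F_N)\le(N/n)\operatorname{Var}g.\tag{2.6}$$

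Fix $h>0$. By separability there are $z_1,\dots,z_k\in L_\infty(I)$ such that $D(z)=1\wedge\min_i\|z-z_i\|_\infty$ satisfies $ED(Z)<h$. Then $ED(Z_n)<h$ for large $n$. Let $B_i$ be the event that $i$ is the first index minimizing $\|Z_n-z_i\|_\infty$. Replacing $Z_n$ by $z_i$ on $B_i$ shows that

$$\sup_\beta\rho\{\mathcal L(Z_n(\beta)\mid\mathcal F_N),J_n(\beta,P)\}\le E\{D(Z_n)\mid\mathcal F_N\}+ED(Z_n)+\sum_i|P(B_i\mid\mathcal F_N)-P(B_i)|.$$

By (2.6), the right side has expectation at most $2h+(kN/n)^{1/2}$ for large $n$. So the left side tends to zero in probability. Because $\tilde\beta_n$ is $\mathcal F_N$-measurable, (2.5) gives the first claim. The second follows from (i) and bounded convergence.

(iii) Put $F_n=J(\cdot,\tilde\beta_n,P)$. By (ii) and (2.5), both $P(\tilde Z_n\le\cdot\mid\mathcal F_N)$ and $J_n(\cdot,\tilde\beta_n,\hat Q_n)$ are at Lévy distance $o_P(1)$ from $F_n$. By (i) and (2.4) the same holds for the uniform distance, and the largest jump of $F_n$ is $o_P(1)$.

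For small $h>0$, let $q_\pm=F_n^{-1}(\alpha\pm h)$. With probability tending to one, $q_-<J_n^{-1}(\alpha,\tilde\beta_n,\hat Q_n)\le q_+$. The $q_\pm$ are $\mathcal F_N$-measurable, so $P(\tilde Z_n\le q_\pm)\to\alpha\pm h$. Let $h\downarrow0$. ∎

Condition (2.4) holds if the limit laws are normal with variances bounded away from zero. It also holds if (1.2) is true and $J(\cdot,\beta_P,P)$ is continuous, as Léger and Romano assume for their confidence limits.

Theorem 2.1 uses only the fact that the choice is made early. We now use (2.3), which lets the rule learn from half of the sample. From here on $n$ is fixed and $\tau_n=\sqrt n$. The set $I$ needs no metric, and both $I$ and $P$ may depend on $n$.

Let $\psi_\beta$ be functions with $E\psi_\beta(X_1)=0$ and $|\psi_\beta|\le1$. Any other common bound reduces to this one by a change of units. Put $\sigma_\beta^2=E\psi_\beta^2(X_1)$. Let $\beta^*$ be any minimizer of $\sigma_\beta$, and suppose $\sigma=\sigma_{\beta^*}>0$. Define

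$$\Delta(\beta)=\sigma_\beta^2-\sigma^2,\qquad d(\beta)=\|\psi_\beta-\psi_{\beta^*}\|_{L_2(P)},$$

$$S_t(\beta)=\sum_{i\le t}\psi_\beta(X_i),\qquad W_t(\beta)=S_t(\beta)-S_t(\beta^*).$$

Note that $\Delta(\beta)\le\min\{1,2d(\beta)\}$ and $d(\beta)\le2$.

**ASSUMPTION A.** We have $a\ge2$, $0<\lambda\le\sqrt m$ and $\kappa\ge1$. The following hold on an event $G$ of probability at least $1-\pi$.

(A1) $|t(T_{t,\beta}-\theta)-S_t(\beta)|\le a/4$ for all $\beta\in I$ and $m\le t\le n$.

(A2) $\beta^*\in A_j$ for $0\le j<r$.

(A3) One of the following holds throughout $G$.

* *Case* (a). $\Delta(\beta)\le\lambda d(\beta)t_j^{-1/2}+\lambda^2/t_j$ for $\beta\in A_j$ and $0\le j<r$.
* *Case* (b). $\Delta(\beta)\le\lambda t_j^{-1/2}$ for $\beta\in A_j$ and $0\le j<r$. Also $|W_{t_j}(\beta)|\le\kappa d(\beta)t_j^{1/2}+a$ for $\beta\in I$ and $1\le j<r$.

In case (a) set $\kappa=1$ and $w=\lambda^2/m$. In case (b) set $w=0$. Put

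$$\varepsilon=\frac{r(a+\kappa\lambda)}{\sqrt N}+w+\pi,\qquad\varepsilon_1=\varepsilon+\sqrt{m/n},\qquad\varepsilon_2=\varepsilon+m/n.$$

Below, $\xi$ is a standard normal variable, with distribution function $\Phi$ and density $\phi$.

**THEOREM 2.2.** *Under Assumption A the following hold, where $C$ depends only on a positive lower bound for $\sigma$.*

(i) $E\Delta(\tilde\beta_n)\le C\varepsilon$.

(ii) *We have*

$$\sup_x|P(\tilde Z_n\le x)-P(\sigma\xi\le x)|\le C\varepsilon_1,\qquad\sup_x|P(|\tilde Z_n|\le x)-P(\sigma|\xi|\le x)|\le C\varepsilon_2.$$

*For every increasing loss $l$ with values in $[0,1]$,*

$$\Big|E\,l(|\tilde Z_n|)-\inf_\beta R_n(\beta,P)\Big|\le C\varepsilon_2.$$

(iii) *Suppose also that $\sup_{x,\beta}|J_n(x,\beta,\hat Q_n)-\Phi(x/\sigma_\beta)|\le\eta$ on $G$. Then, with $C_\alpha$ depending also on $\alpha\in(0,1)$,*

$$|P\{\theta\le\bar\theta_n(\alpha)\}-(1-\alpha)|\le C_\alpha(\varepsilon_1+\eta),$$

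*and for $\alpha<1/2$,*

$$|P\{\bar\theta_n(1-\alpha)\le\theta\le\bar\theta_n(\alpha)\}-(1-2\alpha)|\le C_\alpha(\varepsilon_2+\eta).$$

(iv) *Let $\omega(h)=\sup\{d(\beta):\Delta(\beta)\le h\}$. For $0<h\le1$,*

$$E\min\{1,n(\tilde T_n-T_{n,\beta^*})^2\}\le C\{\omega(h)^2+\varepsilon_2/h\}.$$

The wait for a meeting is controlled by a standard gambler's ruin estimate. We include the proof because the dependence on the variance matters.

**LEMMA 2.1.** *Let $\zeta_i$ be i.i.d. with mean 0, variance $d^2>0$ and $|\zeta_i|\le2$. For real $x$ and integers $k\ge1$,*

$$P\{|x+\zeta_1+\dots+\zeta_i|>1\text{ for all }0\le i\le k\}\le\frac{6|x|}{d\sqrt k}.$$

**PROOF.** We may assume $x>1$. Put $V_i=1+x+\zeta_1+\dots+\zeta_i$, so that $2<V_0<2x$. Put $h=d\sqrt k$. If $h\le V_0$ the bound exceeds one, so assume $h>V_0$.

Let $H$ be the first $i$ with $V_i\le2$ or $V_i\ge h$. Up to time $H$ we have $0\le V_i\le h+2\le2h$. Optional stopping gives $EV_H=V_0$ and $d^2EH\le EV_H^2\le2hV_0$. The original walk cannot jump over $[-1,1]$, so the event in the lemma implies $V_H\ge h$ or $H>k$. By Markov's inequality its probability is at most $V_0/h+2hV_0/(d^2k)=3V_0/h$. ∎

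**PROOF OF THEOREM 2.2.** *Step 1. A martingale.* On $G$, by (A1), $t(T_{t,\beta}-T_{t,\gamma})$ is within $a/2$ of $S_t(\beta)-S_t(\gamma)$. Since $\beta^*\in A_0$, (2.2) gives $|S_m(\gamma_m)-S_m(\beta^0)|\le|W_m(\beta^0)|+2a$. Hence, on $G$,

$$|S_m(\gamma_m)|\le B:=2|S_m(\beta^0)|+|S_m(\beta^*)|+2a.$$

On the whole sample space define

$$Y_m=S_m(\gamma_m)1\{|S_m(\gamma_m)|\le B\},\qquad Y_t=Y_m+\sum_{i=m+1}^t\psi_{\gamma_{i-1}}(X_i).$$

Then $(Y_t)_{t\ge m}$ is a martingale. Its increment at time $t+1$ has conditional variance $\sigma^2+\Delta(\gamma_t)$, and

$$\|Y_m\|_2\le3\sqrt m+2a,\qquad\|Y_t\|_2\le4\sqrt t+2a.\tag{2.7}$$

On $G$, the difference $S_t(\gamma_t)-Y_t$ vanishes at $t=m$. It changes only at a switch, and then by $S_t(\gamma_t)-S_t(\gamma_{t-1})$. By (2.3) this change is at most $2a$ in absolute value. There are at most $r-1$ switches, so (A1) yields

$$|\tilde Z_n-n^{-1/2}Y_n|\le2arn^{-1/2}\le2\varepsilon\quad\text{on }G.\tag{2.8}$$

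For $1\le j<r$ let $b_j=\gamma_{t_j-1}$. At most $j-1$ switches precede $t_j$, so on $G$,

$$|W_{t_j}(b_j)|\le D_j:=|Y_{t_j}|+|S_{t_j}(\beta^*)|+2a(j-1).$$

The variable $D_j$ is $\mathcal F_{t_j}$-measurable, and $ED_j\le5\sqrt{t_j}+2aj$ by (2.7).

*Step 2. The cost of waiting.* Fix $t$ in stage $k$. For $1\le j\le k-1$ let

$$E_j=\{|W_s(b_j)|>1\text{ for all }t_j\le s\le t\},$$

and define the $\mathcal F_{t_j}$-measurable variables

$$H_j=\begin{cases}\lambda d(b_j)t_{j-1}^{-1/2}\,1\{|W_{t_j}(b_j)|\le D_j\}&\text{in case (a)},\\[2pt]\min\{\lambda t_{j-1}^{-1/2},2d(b_j)\}\,1\{|W_{t_j}(b_j)|\le\kappa d(b_j)t_j^{1/2}+a\}&\text{in case (b)}.\end{cases}$$

We claim that on $G$,

$$\Delta(\gamma_t)\le4\lambda t^{-1/2}+w+\sum_{j=1}^{k-1}H_j1(E_j).\tag{2.9}$$

If $\gamma_t$ lies in $A_k$ or $A_{k-1}$, this follows from (A3), because these shortlists were formed after time $t/4$.

Otherwise, let $j-1$ be the largest index not exceeding $k$ with $\gamma_t\in A_{j-1}$. The value $\gamma_t$ was on the shortlist of the stage in which it was adopted. So this index exists, $1\le j\le k-1$, and the adoption took place before $t_j$. Thus $\gamma_t=b_j$, no switch occurs in $[t_j,t]$, and $b_j$ is on none of $A_j,\dots,A_k$.

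If $|W_s(b_j)|\le1$ for some $s\in[t_j,t]$, then $s|T_{s,b_j}-T_{s,\beta^*}|\le1+a/2\le a$. By (A2) a switch would then occur at $s$. Hence $E_j$ holds. Finally, (A3) and Step 1 give $\Delta(b_j)\le H_j+w$. This proves (2.9).

For $j\le k-1$ we have $t-t_j\ge t/2$. Lemma 2.1, applied conditionally on $\mathcal F_{t_j}$, gives

$$E\{H_j1(E_j)\}\le9t^{-1/2}\,E\{H_j|W_{t_j}(b_j)|/d(b_j)\},$$

where the ratio is read as zero if $d(b_j)=0$. In case (a), since $\lambda\le\sqrt m$, the last expectation is at most

$$\lambda t_{j-1}^{-1/2}ED_j\le5\sqrt2\,\lambda+2aj2^{-(j-1)/2}\le8\lambda+4a.$$

In case (b) it is at most $\sqrt2\kappa\lambda+2a$. Since $\Delta\le1$ off $G$, we obtain

$$E\Delta(\gamma_t)\le Cr(a+\kappa\lambda)t^{-1/2}+w+\pi,\qquad m\le t\le N.$$

Taking $t=N$ proves (i). Since $\sum_{t\le n}(t\wedge N)^{-1/2}\le3n/\sqrt N$, we also have

$$n^{-1}\sum_{t=m}^{n-1}E\Delta(\gamma_t)\le C\varepsilon.\tag{2.10}$$

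*Step 3. Normal approximation.* For the remaining claims we may assume $\varepsilon\le1$. Note that $\varepsilon\ge an^{-1/2}$. Fix a real $x$, and let $q$ be any random variable with $|q-x|\le V$ on $G$, where $V\ge0$ is $\mathcal F_N$-measurable. Put $s=\sigma(1-m/n)^{1/2}$ and $\mu=n^{-1/2}EY_m$. We show that, uniformly in $x$,

$$P(\tilde Z_n\le q)=\Phi(x/\sigma)-\mu s^{-1}\phi(x/s)+O(\varepsilon_2+EV),\tag{2.11}$$

and that the same holds for $P(\tilde Z_n<q)$.

For $m\le t\le N$ define

$$u_t(y)=\Phi\Big(\frac{x\sqrt n-y}{\sigma\sqrt{n-t}}\Big).$$

Given $\mathcal F_N$, the difference $Y_n-Y_N$ is a sum of $n-N\ge n/2$ bounded i.i.d. terms with variance $\sigma^2+\Delta(\tilde\beta_n)$. By the Berry–Esseen theorem, the conditional distribution function of $n^{-1/2}Y_n$ is uniformly within $C\{n^{-1/2}+\Delta(\tilde\beta_n)\}$ of the normal one with mean $n^{-1/2}Y_N$ and variance $\sigma^2(1-N/n)$. This normal law has density at most $C$.

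Apply this approximation at the $\mathcal F_N$-measurable points $x\pm(V+2\varepsilon)$. By (2.8) and (i), both $P(\tilde Z_n\le q)$ and $P(\tilde Z_n<q)$ equal $Eu_N(Y_N)+O(\varepsilon+EV)$.

Next we use Lindeberg's replacement argument. For $m\le t<N$ we have $u_t(y)=Eu_{t+1}(y+\sigma\xi)$. Since $N\le n/2$, we also have $|u_t''|\le C/n$ and $|u_t'''|\le Cn^{-3/2}$ for all $t\le N$. A Taylor expansion of $u_{t+1}$ about $Y_t$ gives

$$|E\{u_{t+1}(Y_{t+1})\mid\mathcal F_t\}-u_t(Y_t)|\le C\Delta(\gamma_t)/n+Cn^{-3/2}.$$

Summing and using (2.10), we find $Eu_N(Y_N)=Eu_m(Y_m)+O(\varepsilon)$. Finally,

$$Eu_m(Y_m)=\Phi(x/s)-\mu s^{-1}\phi(x/s)+O(EY_m^2/n).$$

Here $\Phi(x/s)=\Phi(x/\sigma)+O(m/n)$, and $EY_m^2/n\le C\varepsilon_2$ by (2.7). This proves (2.11).

*Step 4. Conclusions.* Take $q=x$ and $V=0$. Since $|\mu|\le C\varepsilon_1$, (2.11) gives the first bound in (ii). The term containing $\mu$ is even in $x$. It cancels when the values at $x$ and $-x$ are subtracted, which gives the second bound.

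The sets $\{l>u\}$ are half lines, so integration over $u\in[0,1]$ gives $E\,l(|\tilde Z_n|)=E\,l(\sigma|\xi|)+O(\varepsilon_2)$. Likewise, (A1) and the Berry–Esseen theorem give $R_n(\beta,P)=E\,l(\sigma_\beta|\xi|)+O(\varepsilon)$ uniformly in $\beta$. As $E\,l(\sigma_\beta|\xi|)$ is smallest at $\beta^*$, (ii) follows.

For (iii) we may assume $\eta\le\min(\alpha,1-\alpha)/2$. On $G$, the quantile $q=J_n^{-1}(\alpha,\tilde\beta_n,\hat Q_n)$ lies between the two numbers $\sigma_{\tilde\beta_n}\Phi^{-1}(\alpha\pm\eta)$. So (2.11) applies with $x=\sigma\Phi^{-1}(\alpha)$ and $V=C_\alpha\{\eta+\Delta(\tilde\beta_n)\}$. Since $\theta\le\bar\theta_n(\alpha)$ means $\tilde Z_n\ge q$, the one-sided bound follows from (i). For the two-sided bound the terms containing $\mu$ cancel again.

For (iv), on $G$ the variable $\sqrt n(\tilde T_n-T_{n,\beta^*})$ is within $3\varepsilon$ of $n^{-1/2}\{Y_n-S_n(\beta^*)\}$. By orthogonality of martingale increments,

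$$E\{Y_n-S_n(\beta^*)\}^2=E\{Y_m-S_m(\beta^*)\}^2+\sum_{t=m}^{n-1}E\,d(\gamma_t)^2.$$

Now use $d(\beta)^2\le\omega(h)^2+4\Delta(\beta)/h$, together with (2.7) and (2.10). ∎

Part (iv) shows the role that remains for uniqueness. If $\omega(h)\to0$ as $h\to0$, uniformly in $n$, and if $\varepsilon_2\to0$, then $\tilde T_n$ is asymptotically equivalent to one particular optimal estimator. Parts (i)–(iii) need no such condition.

*Technical Remarks.*

1. If $N=m$, the rule never switches and the second requirement of case (b) is void. Then, with $\kappa=1$, we have $\varepsilon_2=(a+\lambda)m^{-1/2}+m/n+\pi$, which is at best of order $n^{-1/3}$. Switching replaces $m^{-1/2}$ by $rN^{-1/2}$.

2. Theorem 2.1(ii) requires $N=o(n)$, while Theorem 2.2 allows $N=\lfloor n/2\rfloor$. Taking $N$ of order $n/\log n$ satisfies both, at the cost of a factor of order at most $\sqrt{\log n}$ in $\varepsilon$.

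3. The choice $\tilde\beta_n$ depends on the order of the observations. If the estimators are not symmetric, let the rule read the data in a uniformly random order, and include that order in $\mathcal F_N$. Each nonconstant term of the Hoeffding decomposition of $g$ then survives the conditioning with probability at most $N/n$, so (2.6) still holds. Theorem 2.1 remains true, with convergence in probability in part (i).

4. Shortlists of plausible winners are used in racing algorithms (Maron and Moore (1994)). Changing a process at meeting times is the idea behind Doeblin's coupling, and behind the balayage formula of Azéma and Yor (see Revuz and Yor (1999), Chapter VI).

## 3. Applications and examples

*Example 1 (continued).* Fix $0<v_0\le1/16$. For $K\ge2$, let $\mathbf P_K$ be the set of distributions on $[0,1]^K$ whose coordinates have a common mean $\theta$ and variances at least $v_0$. The dependence between coordinates is arbitrary. Here $\psi_\beta(X_i)=X_{i\beta}-\theta$, and $\sigma^2$ is the smallest coordinate variance.

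The bootstrap risk for squared error is the empirical variance $\hat\sigma_t^2(\beta)$. Put

$$L=\log(Kn),\qquad\delta_t=(8L/t)^{1/2},\qquad\hat d_t(\beta,\gamma)^2=t^{-1}\sum_{i\le t}(X_{i\beta}-X_{i\gamma})^2.$$

We compare risks with a margin that is smaller for similar estimators, in the manner of empirical Bernstein bounds (Maurer and Pontil (2009)). With $t=t_j$, let

$$A_j=\{\beta:\hat\sigma_t^2(\beta)\le\hat\sigma_t^2(\gamma)+2\delta_t\hat d_t(\beta,\gamma)+5\delta_t^2\ \text{ for all }\gamma\}.\tag{3.1}$$

This set contains every minimizer of $\hat\sigma_t^2$, so it is nonempty.

**THEOREM 3.1.** *Let $n\ge2048L$. Use (3.1) with $a=2$, $m=\lceil(128Ln)^{1/2}\rceil$ and $N=\lfloor n/2\rfloor$. Put $e_{n,K}=(L/n)^{1/2}\log(n/L)$. For every $P\in\mathbf P_K$,*

$$nE(\tilde T_n-\theta)^2\le\min_\beta nE(T_{n,\beta}-\theta)^2+Ce_{n,K},\tag{3.2}$$

$$\sup_x|P(\sqrt n|\tilde T_n-\theta|\le x)-P(\sigma|\xi|\le x)|\le Ce_{n,K},\tag{3.3}$$

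*where $C$ depends only on $v_0$. All conclusions of Theorem 2.2 hold, with $\varepsilon_2+\eta\le Ce_{n,K}$ and $\varepsilon_1\le C(L/n)^{1/4}$.*

**PROOF.** Take $\lambda=(128L)^{1/2}\le\sqrt n/4$. Then $\lambda^2\le m\le N$, and $\delta_t\le1/4$ for $t\ge m$. Condition (A1) holds with no remainder.

Write $P_t$ for the empirical measure. Bernstein's inequality (Boucheron *et al.* (2013), Theorem 2.10) says that if $|f-Pf|\le b$ and $\operatorname{Var}f\le v$, then

$$P\{|P_tf-Pf|>(2vy/t)^{1/2}+by/(3t)\}\le2e^{-y}.\tag{3.4}$$

Apply it with $y=4L$, for all $\beta$ and all $m\le t\le n$, to the four functions below. Write $\delta=\delta_t$ and $d=d(\beta)$. On an event $G$ whose complement has probability at most $8(Kn)^{-3}\le n^{-3}$,

$$|P_t\psi_\beta|\le2\delta/3,\qquad|P_t\psi_\beta^2-\sigma_\beta^2|\le2\delta/3,$$

$$|P_t(\psi_\beta-\psi_{\beta^*})^2-d^2|\le d\delta+\delta^2/6,\qquad|P_t(\psi_\beta^2-\psi_{\beta^*}^2)-\Delta(\beta)|\le2d\delta+\delta^2/3.$$

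Since $\hat\sigma_t^2(\beta)=P_t\psi_\beta^2-(P_t\psi_\beta)^2$, it follows that $|\hat\sigma_t^2(\beta)-\sigma_\beta^2|\le\delta$, that $|\hat d_t(\beta,\beta^*)-d|\le2\delta$, and that

$$|\hat\sigma_t^2(\beta)-\hat\sigma_t^2(\beta^*)-\Delta(\beta)|\le2d\delta+\delta^2.$$

Thus $\hat\sigma_t^2(\beta^*)-\hat\sigma_t^2(\beta)\le2\delta\hat d_t(\beta,\beta^*)+5\delta^2$ for all $\beta$, which is (A2). If $\beta\in A_j$, taking $\gamma=\beta^*$ in (3.1) gives $\Delta(\beta)\le4d\delta+10\delta^2$ at $t=t_j$. As $4\delta_t=\lambda/\sqrt t$, case (a) of (A3) holds.

We have $r\le\log_2(\sqrt n/\lambda)$, and both $\lambda^2/m$ and $m/n$ are $O\{(L/n)^{1/2}\}$. This gives the bounds on $\varepsilon_1$ and $\varepsilon_2$. If $\delta_n\le v_0/2$, the Berry–Esseen theorem under $P_n$ allows $\eta=C\delta_n$. Otherwise $\eta=1\le C\delta_n$ will do. Theorem 2.2 now gives everything except (3.2).

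By (2.7) and (2.10), $EY_n^2/n\le\sigma^2+Ce_{n,K}$. Using (2.8) on $G$, and $\tilde Z_n^2\le n$ off $G$, we obtain (3.2). ∎

All these errors tend to zero, uniformly over $\mathbf P_K$, when $\log K=o(n)$. This includes the case in Section 1 where the ordinary bootstrap choice diverges. The next result limits what any other rule can achieve.

**THEOREM 3.2.** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$. Randomized procedures are allowed.*

(i) *For every $K\ge2$ and every selection rule $\hat\beta$,*

$$\sup_{P\in\mathbf P_K}\{nE(T_{n,\hat\beta}-\theta)^2-\sigma^2\}\ge cn^{-1/2}.$$

(ii) *For every $K\ge n^2$ and every estimator $T$,*

$$\sup_{P\in\mathbf P_K}\sup_x|P(\sqrt n|T-\theta|\le x)-P(\sigma|\xi|\le x)|\ge c\min\{1,(n^{-1}\log K)^{1/2}\}.$$

**PROOF.** (i) We combine a two-point argument with an integration of the score, as in the van Trees inequality. Let $k=2000$, $p\in[1/4,3/4]$ and $h=\pm10n^{-1/2}$, with $n$ so large that $|h|\le1/2$. Let $kU$ be binomial $(k,p)$, and put $v=\operatorname{Var}U=p(1-p)/k$. Let $V\in\{-1,1\}$ satisfy $E(V\mid U)=h(U-p)$. Then $EV=0$ and $\operatorname{Cov}(U,V)=hv$.

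Take the first two coordinates to be $(1+U\pm V)/3$, and let any others copy the first. This distribution belongs to $\mathbf P_K$. A selection rule amounts to a data-dependent sign $\hat s$. With $B_1=\sqrt n(\bar U-p)$ and $B_2=\sqrt n\,\bar V$, its excess risk is $2v\Gamma/9$, where

$$\Gamma=v^{-1}E(\hat sB_1B_2)+|h|.$$

The score for $p$ from one observation is

$$\frac{U-p}{v}-hV+\frac{h^2(U-p)}{1+hV(U-p)}.$$

Its last term has mean zero and is at most $2h^2$ in absolute value. Let $g_h(p)=E(\hat sB_2)$. Since $EB_2^2=1$, we have $|g_h|\le1$. Differentiating the finite sum that defines $g_h$, and applying Cauchy–Schwarz to the last term of the score, gives

$$\Gamma\ge n^{-1/2}g_h'(p)+2|h|\,E(B_2^2\,1\{\hat sh>0\})-2h^2.\tag{3.5}$$

The chi-square divergence of the law of the sample from its law at $h=0$ is $(1+h^2v)^n-1\le e^{1/80}-1<1/48$. Also $EB_2^4\le3$ at $h=0$. So the expectation of $B_2^2\,1\{\hat sh>0\}$ changes by at most $1/4$ if it is computed under the law with $h=0$. Hence the expectations in (3.5) for the two signs of $h$ add up to at least $1/2$.

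Average (3.5) over the sign of $h$ and over $p$ uniform on $[1/4,3/4]$. The average of $g_h'$ is at least $-4$, so that of $\Gamma$ is at least $(5-4)n^{-1/2}-200/n$. Since $v\ge3/(16k)$, (i) follows.

(ii) We use the usual comparison of one distribution with a mixture. Let $h=\frac12\min\{1,(n^{-1}\log K)^{1/2}\}$. Under $P^{(0)}$ the coordinates are independent and take the values $0,1/2,1$ with probabilities $1/4,1/2,1/4$. Under $P^{(\beta)}$, the probabilities for coordinate $\beta$ are changed to $(1-h)/4,(1+h)/2,(1-h)/4$. All these laws lie in $\mathbf P_K$ and have $\theta=1/2$. The value of $\sigma^2$ is $1/8$ under $P^{(0)}$ and $(1-h)/8$ under the others.

Consider the uniform mixture of the $K$ alternative laws of the sample. Its chi-square divergence from the law under $P^{(0)}$ is $\{(1+h^2)^n-1\}/K\le K^{-3/4}$. Thus the two probabilities of the event $\{\sqrt n|T-1/2|\le8^{-1/2}\}$ differ by at most $K^{-3/8}\le n^{-3/4}$. The corresponding normal probabilities differ by

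$$2\Phi\{(1-h)^{-1/2}\}-2\Phi(1)\ge\phi(\sqrt2)h\ge h/7.$$

So the error is at least $(h/7-n^{-3/4})/2$ under one of the $K+1$ laws. Since $h\ge n^{-1/2}/2$, this is at least $h/16$ for large $n$. ∎

When $K$ is bounded by a power of $n$, (3.2) is therefore optimal among selection rules up to a factor of order $\log^{3/2}n$. When $K\ge n^2$, (3.3) is optimal up to a factor of order $\log(n/L)$. In particular, the error in (3.3) can be made to vanish uniformly if and only if $\log K=o(n)$. We do not know whether the logarithmic factors can be removed. No optimality is claimed for the one-sided bound, or for (3.2) when $K$ grows faster than every power of $n$.

*Example 2 (continued).* Let $I=[\nu,1/2-\nu]$ with $0<\nu<1/4$, and put

$$T_\beta(F)=(1-2\beta)^{-1}\int_\beta^{1-\beta}F^{-1}(u)\,du.$$

Then $T_{t,\beta}=T_\beta(\hat F_t)$, where $\hat F_t$ is the empirical distribution function. Here the basic shortlists suffice.

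**THEOREM 3.3.** *Let $F$ be symmetric about $\theta$, with a density bounded away from zero on $[F^{-1}(\nu/2),F^{-1}(1-\nu/2)]$. Let $l$ be increasing, bounded, continuous and nonconstant. Use (2.1) with $\hat Q_t=\hat F_t$, $c_n=a=\log^2n$, $m=\lceil\log^5n\rceil$ and $N=\lfloor n/2\rfloor$. Then all the errors in parts (i)–(iii) of Theorem 2.2, one-sided as well as two-sided, are $O(n^{-1/2}\log^{7/2}n)$. The optimal trimming proportion need not be unique.*

**PROOF.** Constants may depend on $F$, $\nu$ and $l$, and $n$ is taken large. Let $\psi_\beta(x)$ be $(1-2\beta)^{-1}$ times $x-\theta$ clipped to the interval $[F^{-1}(\beta)-\theta,F^{-1}(1-\beta)-\theta]$. These functions are monotone, uniformly bounded, and Lipschitz in $\beta$ for the supremum norm. So $\sigma_\beta$ attains a positive minimum. Rescaling the estimators and $a$ together, to make $|\psi_\beta|\le1$, affects only constants.

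Let $M_\beta$ be the uniform distribution function on $[\beta,1-\beta]$. For any distribution function $H$, the number $T_\beta(H)$ is the mean of the distribution $M_\beta\circ H$. Therefore

$$T_\beta(H)-\theta-\int\psi_\beta\,dH=-\int\{M_\beta(H)-M_\beta(F)-M_\beta'(F)(H-F)\}\,dx.$$

Suppose $u=\|H-F\|_\infty\le\nu/4$. The integrand is at most $u/(2\nu)$ in absolute value. It vanishes unless $F(x)$ is within $u$ of $\beta$ or $1-\beta$, which happens on a set of length at most $Cu$. Hence

$$\sup_\beta\Big|T_\beta(H)-\theta-\int\psi_\beta\,dH\Big|\le C\|H-F\|_\infty^2.\tag{3.6}$$

We have $P(\|\hat F_t-F\|_\infty>u)\le2e^{-2tu^2}$ (Massart (1990)). So with probability at least $1-2/n$, $\|\hat F_t-F\|_\infty\le u_t=(t^{-1}\log n)^{1/2}$ for all $m\le t\le n$. On this event (3.6) gives (A1).

On the same event, the empirical distribution function $F_t^*$ of a resample satisfies $\|F_t^*-F\|_\infty\le2u_t$ with conditional probability at least $1-2n^{-2}$. Two applications of (3.6) then give

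$$\sqrt t\{T_\beta(F_t^*)-T_\beta(\hat F_t)\}=\sqrt t\int\psi_\beta\,d(F_t^*-\hat F_t)+O(t^{-1/2}\log n).$$

The functions $\psi_\beta$ and $\psi_\beta^2$ have uniformly bounded variation, so the variance of $\psi_\beta$ under $\hat F_t$ is $\sigma_\beta^2+O(u_t)$. The Berry–Esseen theorem yields

$$\sup_{x,\beta}|J_t(x,\beta,\hat F_t)-\Phi(x/\sigma_\beta)|\le Ct^{-1/2}\log n,\qquad m\le t\le n.$$

Thus we may take $\eta=Cn^{-1/2}\log n$. Moreover, $R_t(\beta,\hat F_t)$ is uniformly within $Ct^{-1/2}\log n$ of $g(\sigma_\beta)$, where $g(s)=E\,l(s|\xi|)$. The derivative $g'(s)=2\int_0^\infty ys^{-2}\phi(y/s)\,dl(y)$ is positive and continuous. Since $c_n=\log^2n$, this gives (A2). It also gives the first requirement of case (b), with $\lambda=C\log^2n\le\sqrt m$.

Finally, apply (3.4) with $y=3\log n$ to $\psi_\beta-\psi_{\beta^*}$, for $t\le n$ and $\beta$ in a grid of mesh $1/n$. Extend the bound to $I$ by the Lipschitz property. With probability at least $1-2/n$,

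$$|W_t(\beta)|\le C\{d(\beta)(t\log n)^{1/2}+\log n\}\quad\text{for all }\beta\in I,\ t\le n.$$

So case (b) holds with $\kappa=C\sqrt{\log n}$ and $\pi=4/n$. As $r\le\log_2n$, we obtain $\varepsilon_1+\eta=O(n^{-1/2}\log^{7/2}n)$, and Theorem 2.2 applies. ∎

## References

Arcones, M. A. (2005). Convergence of the optimal M-estimator over a parametric family of M-estimators, *Test*, **14**, 281–315.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press, Oxford.

Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels, *Biometrika*, **62**, 441–444.

Dæhlen, I., Hjort, N. L. and Hobæk Haff, I. (2026). The asymptotic effect of tuning parameters, arXiv:2603.27679.

Hall, P. (1981). Large sample properties of Jaeckel's adaptive trimmed mean, *Ann. Inst. Statist. Math.*, **33**, 449–462.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19**, 293–325.

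Jurečková, J., Koenker, R. and Welsh, A. H. (1994). Adaptive choice of trimming proportions, *Ann. Inst. Statist. Math.*, **46**, 737–755.

Léger, C. and Romano, J. P. (1990). Bootstrap choice of tuning parameters, *Ann. Inst. Statist. Math.*, **42**, 709–735.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy, *Ann. Statist.*, **44**, 713–742.

Maron, O. and Moore, A. W. (1994). Hoeffding races: Accelerating model selection search for classification and function approximation, *Advances in Neural Information Processing Systems*, **6**, 59–66.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.*, **18**, 1269–1283.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization, *Proc. 22nd Conference on Learning Theory*.

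Neufeld, J., György, A., Schuurmans, D. and Szepesvári, C. (2014). Adaptive Monte Carlo via bandit allocation, *Proc. 31st International Conference on Machine Learning*, arXiv:1405.3318.

Pollard, D. (1984). *Convergence of Stochastic Processes*, Springer, New York.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed., Springer, Berlin.

Rothenhäusler, D. (2020). Model selection for estimation of causal parameters, arXiv:2008.12892.

Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability, *Ann. Statist.*, **51**, 1666–1691.
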